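# Lower Bounds for Relaxations of the Knapsack Median Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kumar's approximation algorithm for the knapsack median problem guesses the optimal value, deduces how far each client can travel, and removes all longer assignments from the natural LP relaxation. We ask how closely the optimum can be certified in this way. Our main result is that no small relaxation beats the factor 2. If the constraints of a relaxation do not depend on the distances or the demands, then even with Kumar's bounds imposed on it, a gap below $2-\varepsilon$ requires a linear program of size $2^{N^{\delta}}$, or a semidefinite program of superpolynomial size. Here $N$ is the number of clients and facilities, and $\delta>0$ depends on $\varepsilon$. The result is unconditional and holds already for $k$-median on a star. We also show that the gap of Kumar's own relaxation lies between 5 and 9. The previous bounds were 2 and 32.

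## 1 Problem Definition

In the `Knapsack Median Problem`, clients and facilities lie in a metric space. Clients have demands and facilities have opening costs. We must open facilities within a budget $B$, and we pay each client's demand times its distance to the nearest open facility. Unit opening costs give the $k$-median problem.

The natural LP relaxation has unbounded integrality gap, even with knapsack-cover inequalities [KKN+11]. Kumar [Kum12] obtained the first constant factor approximation as follows. From a guess $T$ of the optimal value, he computes for each client $j$ a radius $U_j(T)$ within which every solution of cost at most $T$ opens a facility. Longer assignments are deleted from the LP. If the value of the remaining LP exceeds $T$, the guess is refuted. So the smallest guess that is not refuted is a lower bound on the optimum. We call the worst ratio between the optimum and this lower bound the *gap*. A rounding theorem that bounds the cost by $a\cdot\mathtt{LP}+b\cdot T$ for every guess must have $a+b$ at least the gap.

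Kumar's ratio is 2706, and he did not try to optimize it. We study how far it can be reduced, either by rounding better or by using a stronger relaxation.

For Kumar's relaxation, we show that the gap is at least 5, even after adding every valid inequality of the knapsack polytope (Theorem 3.1). We also show that it is at most 9 (Theorem 3.2). The upper bound is an existence statement, and we do not claim a polynomial time algorithm for it. The exact constant remains open.

Our main result (Theorem 4.1) concerns stronger relaxations. Replace the natural LP by any linear or semidefinite program, with any auxiliary variables. Its constraints may depend arbitrarily on the opening costs and the budget. As in [Kum12], the distances and demands enter through the objective and the radii $U_j(T)$. We prove that the gap is at least $2-\varepsilon$ for all such linear programs of size at most $2^{N^\delta}$, and for all such semidefinite programs of polynomial size. No complexity assumption is needed. The theorem does not cover relaxations whose constraints use the distances or demands in other ways.

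### 1.1 Related Work

Charikar and Li [CL12] and Swamy [Swa16] rounded Kumar's relaxation with ratios 34 and 32. The ratios 17.46 [BPR+18], $7.081+\varepsilon$ [KLS18] and $6.387+\varepsilon$ [GMZ21] rely on guessing parts of an optimal solution, and so they do not bound its gap. The best lower bound that we know of was 2, from the star example for the natural $k$-median LP (see [JMS02]). That LP has integrality gap at most 3 [ARS03].

Approximating $k$-median, and hence knapsack median, below $1+2/e\approx1.736$ is hard [JMS02]. Buhai et al. [BCF+26] recently gave a polynomial time algorithm for $k$-median with ratio below 2, and a preprint of OpenAI [Ope26] claims $1+2/e+\varepsilon$. Our main theorem uses unit opening costs. It therefore shows that small relaxations of the above kind cannot match these algorithms.

Lower bounds against all small relaxations are known for constraint satisfaction [KMR17, LRS15] and vertex cover [BFPS19], among other problems. The closest in spirit is the bound of Braun and Pokutta [BP15] for matching, where the difficulty is also to gain a fraction of one unit. Cohen-Addad, Karthik and Lee [CKL22] give gaps for particular relaxations of $k$-median in $\ell_p$ metrics. We know of no earlier bound above $1+2/e$ for arbitrary small relaxations of either median problem.

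### 1.2 Our Techniques

The example with gap 5 has two groups of clients, and the budget falls just short of one facility per group. The radii are computed one client at a time, so each group can use the whole guess $T$ to justify reaching some distant, shared facilities. The upper bound of 9 uses the dual ascent of Jain and Vazirani [JV01], with a client's dual variable rising very quickly once it passes $U_j(T)$. We move between solutions one facility at a time, an idea from [ARS03, ANSW20].

For the main theorem, place unit demands at $k+1$ leaves of a star and allow $k$ facilities. The optimum is at least 2, but counting only shows that one client has to move. If the relaxation does not know where the facilities are, then proving more amounts to the following statement: when $m+1$ balls are put into $m$ bins, more than $1+\varepsilon$ balls share a bin. We show that this has no low-degree sum-of-squares proof.

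Symmetry reduces the question to one variable, as in [GP04, RSST18]. We evaluate at a fractional number of overfull bins, as in Grigoriev's knapsack bound [Gri01]. This alone does not give a positive functional. We repair it with a tiny weight on configurations with many overfull bins, using quadratically spaced points as in [Špa08]. We then route the balls through a bounded-degree network. This lets us apply the lifting theorems of [KMR17, LRS15] with only polynomially many clients and facilities.

Section 2 defines the model. Section 3 treats Kumar's relaxation, and Section 4 proves the main theorem. Sections 3 and 4 can be read independently.

## 2 Preliminaries

A *frame* consists of clients $\mathcal D$, facilities $\mathcal F$, opening costs $f_i\ge0$ and a budget $B$. Let $N=|\mathcal D|+|\mathcal F|$. An *instance* on this frame adds metric distances $c$ and demands $d_j\ge 0$, not all zero. Points may be co-located. The optimal value is denoted by $\mathtt{OPT}$. The natural LP minimizes $\sum_{i,j}d_j\,c(i,j)\,x(i,j)$ subject to

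$$\sum_i x(i,j)=1,\qquad 0\le x(i,j)\le y_i,\qquad \sum_i f_iy_i\le B. \tag{2.1}$$

The 0/1 points satisfying (2.1) are the *integral solutions*. For $T\ge0$, let $U_j(T)$ be the largest $U$ with

$$\sum_{j'}d_{j'}\max(0,U-c(j,j'))\le T. \tag{2.2}$$

If $j$ is at distance $U$ from the open facilities, then each $j'$ is at distance at least $U-c(j,j')$ from them. So a solution of cost at most $T$ opens a facility in $\mathcal A(j)=\{i:c(i,j)\le U_j(T)\}$ [Kum12].

A *semidefinite set of size $r$* is an affine image of $\{w:A(w)\succeq0\}$, where $A$ is an affine map into the symmetric $r\times r$ matrices. It is *linear* if $A$ is diagonal, that is, if it is given by $r$ linear inequalities. Adding linear equations does not increase the size. A *relaxation* for a frame is such a set $Q$ in $(x,y)$-space that contains all integral solutions.

Given an instance, let $Q(T)$ be the infimum of the objective over the points of $Q$ with $x(i,j)=0$ whenever $i\notin\mathcal A(j)$. Define

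$$\mathtt{LB}_Q=\inf\{T: Q(T)\le T\}.$$

Then $\mathtt{LB}_Q\le\mathtt{OPT}$. The *gap* of $Q$ is the supremum of $\mathtt{OPT}/\mathtt{LB}_Q$ over instances on the frame with $\mathtt{OPT}>0$. *Kumar's relaxation* is the case where $Q$ is given by (2.1), and its gap is taken over all frames.

The *psd rank* of a nonnegative matrix is the least $r$ such that its entries can be written as $\operatorname{tr}(A_\xi A'_\sigma)$ with $r\times r$ positive semidefinite matrices $A_\xi,A'_\sigma$. Requiring diagonal matrices gives the *nonnegative rank*. We use three known results.

**Fact 2.1.** [Yan91, GPT13, BPZ19] *Let $Q$ be a linear (semidefinite) set of size $r$. Let $w_\sigma$ be points of $Q$, and let $\phi_\xi$ be affine functions that are nonnegative on $Q$. Then the matrix $(\phi_\xi(w_\sigma))$ has nonnegative (psd) rank at most $r+1$.*

For $F:\{0,1\}^n\to\mathbb R_{\ge0}$, let $\deg_+F$ be the least $\Delta$ such that $F$ is a sum of nonnegative functions of at most $\Delta$ variables each.

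**Fact 2.2.** [KMR17, Theorem 1.7] *There are constants $c_0,C_0>0$, and functions $g:[2^b]\times[2^b]\to\{0,1\}$, one for each $b$, with the following property. Suppose $F:\{0,1\}^n\to\mathbb R_{\ge0}$ has mean 1, $\eta\ge1/n$ and $b\ge C_0\log n$. Then the matrix with entries $F(g(\xi_1,\sigma_1),\dots,g(\xi_n,\sigma_n))$, for $\xi,\sigma\in[2^b]^n$, has nonnegative rank at least $2^{c_0b(\deg_+(F+\eta)-8\deg F)}$.*

**Fact 2.3.** [LRS15, Theorem 1.8] *Suppose $F:\{0,1\}^n\to\mathbb R_{\ge0}$ is not a sum of squares of polynomials of degree at most $\Delta$. There is $C_F>0$ such that for all $q\ge2n$, the matrix with entries $F(\xi_{\sigma_1},\dots,\xi_{\sigma_n})$, for $\xi\in\{0,1\}^q$ and $1\le\sigma_1<\dots<\sigma_n\le q$, has psd rank at least $C_F(q/\log q)^{\Delta/2}$.*

## 3 Kumar's LP Relaxation

### 3.1 A gap example

**Theorem 3.1.** *Kumar's relaxation has gap at least 5. This remains true if $y$ is required to lie in the convex hull of the indicator vectors of sets of opening cost at most $B$.*

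*Proof:* Let $q\ge2$, $n=2q-1$, $\gamma=1/(3n)$ and $W=q/\gamma$. We use the shortest path metric of the following graph. All demands are 1.

- There are two groups of $n$ clients, each indexed by $\mathbb Z_n$. The clients of group $g\in\{1,2\}$ are joined to a facility $s_g$ by edges of length 1.
- There are $n$ more facilities, called *hubs*, indexed by $\mathbb Z_n$. In each group, client $a$ is joined to the hubs $a,a+1,\dots,a+q-1$ by edges of length 4.
- One *remote* client is joined to $s_1$ by an edge of length $10n$. It is co-located with $W$ facilities of opening cost 1.

The facilities $s_1,s_2$ and the hubs cost $W$ each, and $B=2W$.

A solution of connection cost below $10n$ opens a remote facility. It also needs a facility of cost $W$, and it can afford only one. If this is $s_g$, then one group travels distance 1 and the other distance 9, for a total of $10n$. If it is a hub, then each group has $q$ clients at distance 4 and $q-1$ at distance 6, for a total of $10n-2$. So $\mathtt{OPT}=10n-2$.

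Let $T=2n+2$. For a client in a group, the left side of (2.2) at $U=4$ equals $4+2(n-1)=T$. Hence the client may use its $q$ hubs. Let $y$ be the expected indicator vector of the following random set, whose opening cost is always $2W$:

- with probability $1-\gamma$, the set $\{s_1,s_2\}$;
- with probability $\gamma(1-1/q)$, two distinct hubs chosen uniformly;
- with probability $\gamma/q=1/W$, one uniformly chosen hub and all remote facilities.

Then $y$ is $1-\gamma$ on $s_1$ and $s_2$, $\gamma/q$ on each hub, and $1/W$ on each remote facility. Assign each client of group $g$ to $s_g$ with weight $1-\gamma$, and to each of its hubs with weight $\gamma/q$. The remote client is fully served at distance 0.

This solution costs $2n(1+3\gamma)=T$. So the gap is at least $(10n-2)/(2n+2)$, which tends to 5. ∎

### 3.2 Rounding a fractional solution

**Theorem 3.2.** *Suppose Kumar's relaxation with guess $T$ has a feasible solution of cost $L$. Then $\mathtt{OPT}\le6L+3T$. In particular, its gap is at most 9.*

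Fix such a solution $(x,y)$, write $U_j=U_j(T)$, and discard the clients of zero demand. We may assume $f(\mathcal F)>B$, since otherwise we can open every facility.

**Claim 3.1.** *For every set $C$ of clients and every facility $s$,*
$$\sum_{j\in C}d_jU_j\le T+2\sum_{j\in C}d_jc(s,j).$$

*Proof:* Assume $C\ne\emptyset$. Let $D=\sum_{j\in C}d_j$ and $\ell=\sum_{j\in C}d_jc(s,j)$. For $j\in C$, inequality (2.2) and the triangle inequality give $DU_j-Dc(s,j)-\ell\le T$. Multiply by $d_j/D$ and sum over $C$. ∎

Fix $\eta>0$. For each client choose a continuous increasing bijection $g_j:[0,U_j+\eta)\to[0,\infty)$ such that $g_j(\tau)\ge\tau$, with equality on $[0,U_j]$. Given times $\tau_j\in[0,U_j+\eta)$, put $\alpha_j=g_j(\tau_j)$.

Let $\beta_{ij}=d_j\max(0,\alpha_j-c(i,j))$ if $i\in\mathcal A(j)$, and let $\beta_{ij}=0$ otherwise. Client $j$ *contributes* to $i$ if $\beta_{ij}>0$. This happens exactly when $i\in\mathcal A(j)$ and $c(i,j)<\tau_j$.

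For $\lambda\ge0$, a facility $i$ is *tight* if $\sum_j\beta_{ij}=\lambda f_i$. The vector $\tau$ is *stable* if:

1. $\sum_j\beta_{ij}\le\lambda f_i$ for every $i$;
2. every client $j$ has a *witness*, namely a tight facility $w_j\in\mathcal A(j)$ with $c(w_j,j)\le\tau_j$, all of whose contributors $j'$ have $\tau_{j'}\le\tau_j$.

**Claim 3.2.** *For each $\lambda\ge 0$ there is exactly one stable vector, and it is continuous in $\lambda$.*

*Proof:* Raise all times together from 0. Stop $\tau_j$ as soon as some tight facility of $\mathcal A(j)$ is within distance $\tau_j$ of $j$. This happens before time $U_j+\eta$, because $\mathcal A(j)\neq\emptyset$ and $g_j$ is unbounded. The resulting vector is stable.

Suppose $\tau\ne\tau'$ are both stable. Among the clients on which they differ, choose $j$ minimizing $\min(\tau_j,\tau'_j)$, and say $\tau_j<\tau_j'$. Let $w$ be its witness under $\tau$. Each contributor $j'$ to $w$ under $\tau$ has $\tau_{j'}\le\tau_j$, so the choice of $j$ gives $\tau'_{j'}\ge\tau_{j'}$. Also, $\beta_{wj}$ is strictly larger under $\tau'$. So $\tau'$ violates condition 1 at $w$.

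For bounded $\lambda$, condition 1 bounds every $\alpha_j$. Both conditions survive limits, after passing to a subsequence with fixed witnesses. Uniqueness now implies continuity. ∎

Call $I\subseteq\mathcal F$ *independent at $\lambda$* if, under the stable vector, its facilities are tight and no client contributes to two of them. For such a set, let $\pi_j=c(i,j)$ if $j$ contributes to some $i\in I$, and let $\pi_j=\alpha_j$ otherwise.

We have $d_j\alpha_j\le\sum_ix(i,j)(d_jc(i,j)+\beta_{ij})$. Summing over $j$ gives $\sum_jd_j\alpha_j\le L+\lambda B$. Hence

$$0\le\sum_jd_j\pi_j=\sum_jd_j\alpha_j-\lambda f(I)\le L-\lambda(f(I)-B). \tag{3.1}$$

*Proof of Theorem 3.2:* Consider the values of $\lambda$ at which some independent set exceeds the budget. They include 0, where $\mathcal F$ is independent. They form a closed set by Claim 3.2, and a bounded set by (3.1). Let $\lambda^\star$ be the largest one.

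Take a sequence decreasing strictly to $\lambda^\star$ along which the set $K$ of tight facilities, the witnesses $w_j$, and the contribution relation do not change. Call two facilities *adjacent* if some client contributes to both along this sequence. By continuity, the following hold at $\lambda^\star$:

- the facilities of $K$ are tight;
- two facilities with a common contributor are adjacent;
- a facility equal or adjacent to $w_j$ is within distance $3\tau_j$ of $j$.

To *complete* a set, repeatedly add a witness that is neither in the set nor adjacent to a member of it. This preserves independence at $\lambda^\star$. Afterwards, every client $j$ is within $3\tau_j$ of the set. Call a member *bad* if it is outside $K$ or adjacent to another member. Completion creates no bad members.

Start with a set that is independent at $\lambda^\star$ and exceeds the budget, and complete it. While there is a bad member, delete one and complete again. The final set is independent at a value larger than $\lambda^\star$, so it is within the budget. Hence some step turns a set $I$ with $f(I)>B$ into a completed set $I'\supseteq I\setminus\{s\}$ with $f(I')\le B$.

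Define $\pi$ using $I$ and $\lambda^\star$. Let $C$ be the set of contributors to $s$, and let $\ell=\sum_{j\in C}d_jc(s,j)$. By (3.1), $\ell+\sum_{j\notin C}d_j\pi_j\le L$.

A client outside $C$ is within $3\pi_j$ of $I'$, and a client in $C$ is within $3(U_j+\eta)$. By Claim 3.1, the connection cost of $I'$ is at most

$$3(L-\ell)+3(T+2\ell)+3\eta\sum_jd_j\le6L+3T+3\eta\sum_jd_j.$$

Now let $\eta$ tend to 0. ∎

## 4 General Relaxations

In this section we prove the main theorem.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $\delta>0$ such that the following hold.*

*(a) For infinitely many $N$, there is a frame with $|\mathcal D|+|\mathcal F|=N$ for which every linear relaxation of size at most $2^{N^\delta}$ has gap at least $2-\varepsilon$.*

*(b) For every constant $\kappa$ and infinitely many $N$, there is such a frame for which every semidefinite relaxation of size at most $N^\kappa$ has gap at least $2-\varepsilon$.*

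*The frames have unit opening costs and an integer budget. The instances that exhibit the gap have demands in $\{0,1\}$ and lie on a star with unit edges.*

### 4.1 Balls and bins

Fix integers $t\ge5$ and $\Delta\ge1$, and put

$$\theta=1+3/t,\qquad m=256\,t^4(\Delta+1)^7.$$

A *configuration* places $m+1$ labeled balls into $m$ labeled bins so that each bin holds 0, 1 or $t$ balls. We call these bins *empty*, *single* and *full*. If $M$ bins are full, the numbers of empty and single bins are

$$E(M)=(t-1)M-1,\qquad S(M)=m+1-tM.$$

Let $\Omega_M$ be the set of configurations with $M$ full bins, for $1\le M\le(m+1)/t$. Let $\mathbb E_M$ and $\Pr_M$ refer to the uniform distribution on it, and let $\Omega=\bigcup_M\Omega_M$.

For a bin $u$ and a set $Y$ of 0, 1 or $t$ balls, let $X_{u,Y}$ indicate that the content of $u$ is exactly $Y$. Let $\mathcal V_\Delta$ be the space of functions on $\Omega$ spanned by products of at most $\Delta$ such indicators.

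The number of balls that share a bin is $tM\ge t$. The main technical lemma says that low-degree squares cannot show that this number is even $\theta$.

**Lemma 4.1.** *The function $tM-\theta$ on $\Omega$ is not a sum of squares of functions in $\mathcal V_\Delta$.*

We need two claims. Write $(z)_a=z(z-1)\cdots(z-a+1)$. Call a polynomial in $M$ *basic* if it has the form

$$R(M)=(M)_a\,(E(M))_b\,(S(M))_e\;p(M)^2,\qquad a+b+e\le(t+1)\Delta,\quad\deg p\le\Delta.$$

**Claim 4.1.** *For every $P\in\mathcal V_\Delta$, there is a sum of basic polynomials whose value at each integer $1\le M\le(m+1)/t$ is $\mathbb E_M[P^2]$.*

*Proof:* Let $G$ be the product of the symmetric groups on the balls and on the bins. Let $H$ be the subgroup fixing each of the first $t\Delta$ balls and each of the first $\Delta$ bins. We first reduce to the case where $P$ is $H$-invariant.

A product of at most $\Delta$ indicators mentions at most $\Delta$ bins and $t\Delta$ balls. So $\mathcal V_\Delta$ is spanned by $G$-translates of its $H$-invariant elements. Projecting equivariantly, we see that every irreducible constituent $W$ of $\mathcal V_\Delta$ contains a nonzero $H$-invariant vector $w$. Fix an invariant inner product on $W$ in which $w$ has length 1.

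Decompose $\mathcal V_\Delta$ into its isotypic components $W\otimes\mathbb R^{\nu}$. The real irreducible representations of $G$ are absolutely irreducible, and the form $(P,P')\mapsto\mathbb E_M[PP']$ is $G$-invariant. By Schur's lemma, distinct components are orthogonal under this form. On $W\otimes\mathbb R^\nu$, it is the tensor product of the inner product of $W$ and some form $B_M$.

Write the corresponding component of $P$ as $\sum_lw_l\otimes v_l$, with the $w_l$ orthonormal. Its contribution to $\mathbb E_M[P^2]$ is

$$\sum_lB_M(v_l,v_l)=\sum_l\mathbb E_M[(w\otimes v_l)^2].$$

The functions $w\otimes v_l$ lie in $\mathcal V_\Delta$, are $H$-invariant, and were chosen independently of $M$. So we may assume that $P$ is $H$-invariant.

A *partial configuration* $Z$ assigns disjoint sets of 0, 1 or $t$ balls to some of the bins. We identify it with the event that a configuration extends it. If it specifies $a$ full, $b$ empty and $e$ single bins, then counting gives

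$$\Pr\nolimits_M[Z]=\frac{(t!)^a}{(m)_{a+b+e}\,(m+1)_{ta+e}}\;(M)_a\,(E(M))_b\,(S(M))_e. \tag{4.1}$$

Partition $\Omega$ by revealing the first $\Delta$ bins, and also every bin that contains one of the first $t\Delta$ balls. Each part is a partial configuration $Z$ on at most $(t+1)\Delta$ bins. Two members of $Z\cap\Omega_M$ differ by a permutation of the unrevealed balls and bins, and this permutation lies in $H$. So $P$ is constant on $Z\cap\Omega_M$. When this set is nonempty, the constant is $\mathbb E_M[P\mid Z]$.

A product of at most $\Delta$ indicators is either inconsistent with $Z$ or extends $Z$ by at most $\Delta$ bins. By (4.1), its conditional expectation given $Z$ is a polynomial in $M$ of degree at most $\Delta$. Hence $\mathbb E_M[P\mid Z]=p_Z(M)$ for a polynomial $p_Z$ of degree at most $\Delta$. Therefore

$$\mathbb E_M[P^2]=\sum_Z\Pr\nolimits_M[Z]\;p_Z(M)^2,$$

and each term is basic by (4.1). ∎

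We shall evaluate basic polynomials at $\mu=1/(t-1)$, where the number of empty bins is zero. The value may be negative. The next claim shows that a small weight on large values of $M$ makes up for this. Put

$$J=32t^2(\Delta+1)^4,\qquad\omega=32(\Delta+1)/J^2,\qquad M_l=Jl^2\quad(1\le l\le\Delta+1).$$

Our choice of $m$ ensures that $m\ge4t(t+1)\Delta M_l$ for every $l$.

**Claim 4.2.** *Every basic polynomial $R$ satisfies $R(\mu)+\omega\sum_lR(M_l)\ge0$.*

*Proof:* The numbers $M_l$, $E(M_l)$ and $S(M_l)$ are nonnegative integers, so $R(M_l)\ge0$. If $b\ge1$, then $R(\mu)=0$. Every factor of $(S(\mu))_e$ is at least $m/2$, so $R(\mu)\ge0$ if $b=0$ and $a\le1$.

It remains to consider $b=0$ and $a\ge2$. We compare the three factors of $R$ in turn.

First, $|(\mu)_a|\le a!$. Since $2\le a\le J-2$, we also have $(M_l)_a\ge a!\binom Ja\ge a!\,J^2/4$.

Second, each factor of $(S(M_l))_e$ is at least $1-2tM_l/m$ times the corresponding factor of $(S(\mu))_e$. Hence
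$$(S(M_l))_e\ge(1-2etM_l/m)\,(S(\mu))_e\ge\tfrac12(S(\mu))_e.$$

Third, interpolate $p(\mu)$ from the points $M_1,\dots,M_{\Delta+1}$. Since $0<\mu<M_1$, the coefficient of $p(M_l)$ has absolute value at most

$$\prod_{l'\ne l}\frac{l'^2}{|l'^2-l^2|}=\frac{2\,((\Delta+1)!)^2}{(\Delta+1-l)!\,(\Delta+1+l)!}\le2.$$

By Cauchy–Schwarz, $p(\mu)^2\le4(\Delta+1)\sum_lp(M_l)^2$.

Together, these bounds give
$$|R(\mu)|\le\frac4{J^2}\cdot2\cdot4(\Delta+1)\sum_lR(M_l)=\omega\sum_lR(M_l).\qquad ∎$$

*Proof of Lemma 4.1:* Suppose $tM-\theta$ is such a sum of squares. By Claim 4.1, it agrees with a sum of basic polynomials at all integers $1\le M\le(m+1)/t$. There are more than $(t+3)\Delta$ such integers, and basic polynomials have degree at most $(t+3)\Delta$. So the two polynomials are identical. Claim 4.2 then gives

$$0\le t\mu-\theta+\omega\sum_l(tM_l-\theta)\le\frac1{t-1}-\frac3t+\frac{32t(\Delta+1)^4}{J}=\frac1{t-1}-\frac2t<0,$$

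a contradiction. ∎

### 4.2 Constructing the instances

We turn Lemma 4.1 into median instances in three steps.

**(i) Making the choices local:** We build a directed network. Each ball $s$ has a source and a path $\mathtt{row}(s,1),\dots,\mathtt{row}(s,m)$, with an arc from the source to the first node of the path. Each bin $u$ has a sink and $t$ paths $\mathtt{col}(u,l,1),\dots,\mathtt{col}(u,l,m+1)$, one for each $l\in[t]$. The last node of each of these paths has an arc to the sink. Finally, there is an arc from $\mathtt{row}(s,u)$ to $\mathtt{col}(u,l,s)$ for all $s,u,l$.

Put a *pigeon* on every node that is not a sink, and a *hole* on every node that is not a source. There are $k$ holes and $k+1$ pigeons, where $k=O(tm^2)$.

Let $z\in\{0,1\}^n$ have one bit for each arc that does not leave a source. We add unused bits so that $n\ge t(k+1)$, keeping $n=O(t^2m^2)$. Given $z$, the pigeon at a source moves along its only arc. Any other pigeon moves along its first outgoing arc whose bit is 1, in some fixed order, and stays in its own hole if there is none.

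The *candidates* of a pigeon are the at most $t+2$ holes in which it can end up. The destination of pigeon $p$ depends on a set $V_p$ of at most $t+1$ bits. For a hole $h$, let $V_h$ be the union of the sets $V_p$ over the pigeons that have $h$ as a candidate. Then $|V_h|\le2t+2$.

Let $\Phi(z)$ be the number of pigeons that share their hole with another pigeon. Then $2\le\Phi\le k+1$. Also $\deg\Phi\le2t+2$, since $\Phi$ is a sum over holes $h$ of functions of the bits in $V_h$.

**Fact 4.1.** *The function $\Phi-\theta$ on $\{0,1\}^n$ is not a sum of squares of polynomials of degree at most $\Delta$.*

*Proof:* Given a configuration, route each ball $s$ from its source to the sink of its bin $u$ as follows. If $s$ is the $l$-th smallest ball in $u$, it follows its row to $\mathtt{row}(s,u)$ and then the $l$-th path of $u$. These routes meet only at sinks. Let $z$ indicate the arcs used, with the unused bits set to 0.

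The pigeons on each route advance one step, and all others stay. So every internal node holds one pigeon, and each sink holds as many pigeons as its bin has balls. Thus $\Phi(z)=tM$.

Every bit of $z$, as a function of the configuration, lies in $\mathcal V_1$. Indeed, the bit of the arc from $\mathtt{row}(s,u)$ to $\mathtt{row}(s,u+1)$ is $\sum_{u'>u}\sum_{Y\ni s}X_{u',Y}$, and the bit of any other arc is determined by the content of one bin. Substituting into a sum of squares for $\Phi-\theta$ would contradict Lemma 4.1. ∎

**(ii) The frame and its solutions:** Let $q$ be a positive integer. A *leaf* is a pair $(p,\rho)$, where $p$ is a pigeon and $\rho\in[q]^{V_p}$. Let $\Lambda$ be the number of leaves. The frame contains:

- a client $(p,\rho,h)$ for each leaf $(p,\rho)$ and each candidate $h$ of $p$;
- a *private* facility for each leaf;
- a *shared* facility $(h,\rho')$ for each hole $h$ and each $\rho'\in[q]^{V_h}$.

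All opening costs are 1, and $B=\Lambda-1$. Note that

$$q\le N\le(t+4)(k+1)\,q^{2t+2}. \tag{4.2}$$

Each $\sigma\in[q]^n$ defines an integral solution $\mathtt{sol}(\sigma)$. Call the leaf $(p,\rho)$ *selected* if $\rho=\sigma|_{V_p}$. Open the private facilities of the unselected leaves, and open $(h,\sigma|_{V_h})$ for every hole $h$. This opens $\Lambda-(k+1)+k=B$ facilities. A client $(p,\rho,h)$ is assigned to $(h,\sigma|_{V_h})$ if its leaf is selected, and to the private facility of its leaf otherwise.

**(iii) The distances and demands:** Let $\xi$ range over a finite set, and suppose we are given bits $g_v(\xi,a)$ for $v\in[n]$ and $a\in[q]$. Write $z(\xi,\sigma)=(g_v(\xi,\sigma_v))_{v\in[n]}$. The matrices in Facts 2.2 and 2.3 both have entries of the form $F(z(\xi,\sigma))$.

For each $\xi$ we define an instance $\mathcal I_\xi$ on a star with unit edges and the $\Lambda$ leaves above.

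- For a leaf $(p,\rho)$, the pair $\xi,\rho$ determines the bits in $V_p$, and hence a destination $h$ of $p$. The client $(p,\rho,h)$ has demand 1 and sits at this leaf. The other clients $(p,\rho,h')$ have demand 0 and sit at the center.
- Each private facility sits at its leaf.
- For a shared facility $(h,\rho')$, the pair $\xi,\rho'$ determines which pigeons go to $h$. If exactly one pigeon $p$ does, the facility sits at the leaf $(p,\rho'|_{V_p})$. Otherwise it sits at the center.

**Fact 4.2.** *In every instance $\mathcal I_\xi$, we have $\mathtt{OPT}\ge2$, and $U_j(T)\ge1$ for all clients $j$ and all $T\ge1$. Moreover, $\mathtt{sol}(\sigma)$ assigns every client within distance 1, and its cost is $\Phi(z(\xi,\sigma))$.*

*Proof:* Every leaf carries one unit of demand, and at most $\Lambda-1$ facilities are open. If none of them is at the center, some leaf has no open facility and pays 2. Otherwise at least two leaves have no open facility, and each pays 1.

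The left side of (2.2) at $U=1$ is 1 for a client at a leaf, and 0 for a client at the center. So $U_j(T)\ge1$.

Now consider $\mathtt{sol}(\sigma)$. Clients at the center are within distance 1 of every facility, and they cost nothing. The client at an unselected leaf travels distance 0. The client at a selected leaf $(p,\rho)$ is assigned to the open facility of the hole to which $p$ goes under $z(\xi,\sigma)$. This facility is at the same leaf if $p$ is alone in that hole, and at the center otherwise. ∎

*Proof of Theorem 4.1:* Fix an integer $t\ge\max(5,8/\varepsilon)$. Put $T=1+4/t$ and $F=\Phi-T$. Then $F>0$, $F+1/t=\Phi-\theta$, and $2/T\ge2-\varepsilon$.

Let $Q$ be a relaxation of size $r$ for the frame of step (ii), and suppose that its gap is less than $2-\varepsilon$. Every $\mathcal I_\xi$ has $\mathtt{OPT}\ge2$, so it must have $Q(T)>T$.

Obtain $Q'$ from $Q$ by setting $x(i,j)=0$ for every pair $(i,j)$ that no solution $\mathtt{sol}(\sigma)$ uses. The set $Q'$ has size at most $r$, contains every $\mathtt{sol}(\sigma)$, and does not depend on $\xi$. By Fact 4.2, each remaining pair has $i\in\mathcal A(j)$ in every instance $\mathcal I_\xi$. So the objective of each $\mathcal I_\xi$ is at least $T$ throughout $Q'$. Facts 2.1 and 4.2 now show that the matrix

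$$\big(F(z(\xi,\sigma))\big)_{\xi,\sigma} \tag{4.3}$$

has nonnegative rank at most $r+1$ if $Q$ is linear, and psd rank at most $r+1$ if $Q$ is semidefinite.

(a) Let $b=\lceil C_0\log n\rceil$ and $q=2^b$. Take $g_v(\xi,a)=g(\xi_v,a)$, with $g$ as in Fact 2.2. Let $\bar F\le k+1$ be the mean of $F$. We apply Fact 2.2 to $F/\bar F$ with $\eta=1/(t\bar F)\ge1/n$.

We have $F/\bar F+\eta=(\Phi-\theta)/\bar F$. A nonnegative function of $\Delta$ bits is the square of a polynomial of degree at most $\Delta$. So Fact 4.1 gives $\deg_+(F/\bar F+\eta)>\Delta$. For $\Delta>16t+16$, we conclude that

$$r+1\ge2^{c_0(\Delta-16t-16)}.$$

For fixed $t$, the numbers $m$, $k$, $n$ and $q$ are polynomial in $\Delta$. By (4.2), so is $N$. Hence $r>2^{N^\delta}$ for some $\delta=\delta(t)>0$ and all large $\Delta$.

(b) We may assume $\kappa>0$. Fix $\Delta>2\kappa(2t+2)$, which also fixes $k$, $n$ and $F$. Take $g_v(\xi,a)=\xi_a$ for $\xi\in\{0,1\}^q$.

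If $F$ were a sum of squares of polynomials of degree at most $\Delta$, then $F+1/t$ would be one too, contrary to Fact 4.1. So Fact 2.3 applies, and its matrix is a submatrix of (4.3). Therefore

$$r+1\ge C_F(q/\log q)^{\Delta/2}.$$

Since $N=O(q^{2t+2})$ by (4.2), we get $r>N^\kappa$ for all large $q$. ∎

## References

[ANSW20] Sara Ahmadian, Ashkan Norouzi-Fard, Ola Svensson, and Justin Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM J. Comput.*, 49(4), 2020.

[ARS03] Aaron Archer, Ranjithkumar Rajagopalan, and David B. Shmoys. Lagrangian relaxation for the k-median problem: new insights and continuity properties. In *ESA*, 2003.

[BCF+26] Rares-Darius Buhai, Vincent Cohen-Addad, Henry Fleischmann, Anupam Gupta, Antoni Jubés Monforte, Madhusudhan Reddy Pittu, Miltiadis Stouras, Ola Svensson, and Lukas Vogl. A better-than-2 approximation for k-median, Parts I and II. arXiv:2610.18144 and arXiv:2610.17172, 2026.

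[BFPS19] Abbas Bazzi, Samuel Fiorini, Sebastian Pokutta, and Ola Svensson. No small linear program approximates vertex cover within a factor 2−ε. *Math. Oper. Res.*, 44(1), 2019.

[BP15] Gábor Braun and Sebastian Pokutta. The matching polytope does not admit fully-polynomial size relaxation schemes. In *SODA*, 2015.

[BPR+18] Jarosław Byrka, Thomas Pensyl, Bartosz Rybicki, Joachim Spoerhase, Aravind Srinivasan, and Khoa Trinh. An improved approximation algorithm for knapsack median using sparsification. *Algorithmica*, 80, 2018.

[BPZ19] Gábor Braun, Sebastian Pokutta, and Daniel Zink. Affine reductions for LPs and SDPs. *Math. Program.*, 173, 2019.

[CKL22] Vincent Cohen-Addad, Karthik C. S., and Euiwoong Lee. Johnson coverage hypothesis: inapproximability of k-means and k-median in $\ell_p$-metrics. In *SODA*, 2022.

[CL12] Moses Charikar and Shi Li. A dependent LP-rounding approach for the k-median problem. In *ICALP*, 2012.

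[GMZ21] Anupam Gupta, Benjamin Moseley, and Rudy Zhou. Structural iterative rounding for generalized k-median problems. In *ICALP*, 2021.

[GP04] Karin Gatermann and Pablo A. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra*, 192, 2004.

[GPT13] João Gouveia, Pablo A. Parrilo, and Rekha R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 38(2), 2013.

[Gri01] Dima Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity*, 10(2), 2001.

[JMS02] Kamal Jain, Mohammad Mahdian, and Amin Saberi. A new greedy approach for facility location problems. In *STOC*, 2002.

[JV01] Kamal Jain and Vijay V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48(2), 2001.

[KKN+11] Ravishankar Krishnaswamy, Amit Kumar, Viswanath Nagarajan, Yogish Sabharwal, and Barna Saha. The matroid median problem. In *SODA*, 2011.

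[KLS18] Ravishankar Krishnaswamy, Shi Li, and Sai Sandeep. Constant approximation for k-median and k-means with outliers via iterative rounding. In *STOC*, 2018.

[KMR17] Pravesh K. Kothari, Raghu Meka, and Prasad Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017. Numbering follows arXiv:1610.02704.

[Kum12] Amit Kumar. Constant factor approximation algorithm for the knapsack median problem. In *SODA*, 2012.

[LRS15] James R. Lee, Prasad Raghavendra, and David Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015. Numbering follows arXiv:1411.6317.

[Ope26] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[RSST18] Annie Raymond, James Saunderson, Mohit Singh, and Rekha R. Thomas. Symmetric sums of squares over k-subset hypercubes. *Math. Program.*, 167, 2018.

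[Špa08] Robert Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[Swa16] Chaitanya Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. *ACM Trans. Algorithms*, 12(4), 2016.

[Yan91] Mihalis Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3), 1991.
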